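# Kernel Products and Approximation Errors of Arbitrarily Deep Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a stack of stochastic sigmoid layers of width $w$ approximates Markov kernels from $m\ge w$ bits to $n\ge w$ bits when neither the depth nor the weights are limited. Let $m,n=O(w)$, draw the target uniformly at random, and measure the squared error. The stack then performs like a linear model of dimension $(\frac12+o(1))4^w$ if $m+n\le(3-\epsilon)w$, and like one of dimension $(1+o(1))4^w$ if $m+n\ge(3+\epsilon)w$. For $m=n=w$, arbitrarily deep networks capture asymptotically half of the variance of every kernel, and on average no more. We extend these laws to Dirichlet priors and to layers with arbitrary conditionally independent units. We also show that the maximal Kullback-Leibler error for $m=n=w$ lies asymptotically between $\log_2\frac43$ and $1$ bit.

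## 1 Introduction

A *deep belief network* (DBN) [3] generates data by passing a random binary vector through a sequence of directed layers. A layer with $m$ inputs, $n$ outputs, weights $W\in\mathbb R^{m\times n}$ and biases $B\in\mathbb R^n$ acts by the stochastic matrix
$$K_{W,B}(h,v)=\frac1{Z_h}\exp\big((hW+B)v\big),\qquad h\in\{0,1\}^m,\ v\in\{0,1\}^n .$$
Montúfar and Morton [9] called these matrices *zonoset kernels* and proposed to understand deep networks through their products. We write $\mathcal K_{m,n}$ for the set of zonoset kernels, and $\Delta_{m,n}$ for the polytope of all $2^m\times2^n$ row stochastic matrices.

The action of long products on a single input distribution is well studied. Sutskever and Hinton [13] obtained every distribution on $n$ bits as a limit of networks of width $n+1$. Le Roux and Bengio [5] reduced the width to $n$, and Montúfar and Ay [8] reduced the depth. For shallower networks, upper bounds on the maximal and expected errors were derived in [9, 7]. These bounds vanish at large depth.

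Less is known about the products themselves, which must serve all inputs at once. Merkh and Montúfar [6] showed that width $m+n$ suffices to approximate all of $\Delta_{m,n}$. For continuous-time Markov chains, Owen, Kolchinsky and Wolpert [10] showed that doubling the number of states suffices. We ask what depth can achieve when the hidden layers are no wider than the input and the output.

**Definition 1.** For $w\le\min\{m,n\}$, the *narrow network model of unlimited depth* is
$$\mathcal N_{m,w,n}:=\overline{\bigcup_{l\ge1}\mathcal K_{m,w}\cdot\mathcal K_{w,w}^{\,l-1}\cdot\mathcal K_{w,n}}\ \subseteq\Delta_{m,n}.$$
We abbreviate $\mathcal N_w:=\mathcal N_{w,w,w}$.

Counting parameters gives no upper bound on this model. For $m=n=w$ there is no rank constraint either. We show that the relative squared error of $\mathcal N_w$ nevertheless tends to exactly $\frac12$, both in expectation and in the worst case, and we find the corresponding law for the expected error of narrower networks. We know of no earlier asymptotic formula for these errors. The proof has two parts.

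- Products of triangular matrices give explicit submodels. Here we build on probability sharing [13, 5] and on the partition models used in [9].
- In every layer of a network whose kernel is spread out, the information kept about the input and the information prepared for the output compete for $2^w$ dimensions. This yields approximate linear constraints that hold at every depth.

Section 2 defines the effective dimension of a set of kernels. Section 3 describes the submodels and the constraints. Section 4 contains the approximation theorems, and Section 5 a discussion. The proofs are collected in the Appendix.

## 2 Products of kernels and effective dimension

Put $M=2^w$, $N_1=2^m$ and $N_2=2^n$. We identify $\{0,1\}^w$ with $[M]=\{1,\dots,M\}$ in lexicographic order. The letter $U$ denotes the kernel with uniform rows, of the size required by the context. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$ for the sum of absolute entries. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. Logarithms are binary.

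Our results allow hidden layers far more general than zonoset kernels.

**Definition 2.** A family $\mathcal G$ of strictly positive kernels with $\mathcal K_{w,w}\subseteq\mathcal G\subseteq\Delta_{w,w}$ is *tame* if the entrywise logarithms of its members span a linear space of dimension at most $w^2M$. The models $\mathcal N_{m,w,n}(\mathcal G)$ and $\mathcal N_w(\mathcal G)$ are defined as in Definition 1, with $\mathcal G^{l-1}$ in place of $\mathcal K_{w,w}^{l-1}$.

**Example 3.** Let $w\ge2$. Besides $\mathcal K_{w,w}$ itself, two families are of interest.

- The kernels whose rows are arbitrary positive product distributions are tame, with dimension $(w+1)M$. Here the activation probability of each unit can be any function of the preceding layer.
- The kernels $f(z)\exp(zWz')g(z')$, with arbitrary positive $f,g$, are tame, with dimension at most $2M+w^2$. They include the transitions of a deep Boltzmann machine whose top layer is clamped to the input. Hence lower bounds on the error of $\mathcal N_w(\mathcal G)$ apply to such machines of width $w$ and any depth.

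Let $P\in\Delta_{m,n}$ have independent rows, each drawn from the symmetric Dirichlet distribution with parameter $\alpha>0$. For $\alpha=1$ this is the uniform distribution on $\Delta_{m,n}$. The error $\|P-Q\|^2/N_1$ is the excess Brier loss of $Q$ on uniform inputs. Write $\operatorname{dist}(P,\mathcal M)=\inf_{Q\in\mathcal M}\|P-Q\|$.

**Definition 4.** The *effective dimension* of a model $\mathcal M\subseteq\Delta_{m,n}$ containing $U$ is the number $\operatorname{edim}(\mathcal M)$ defined by
$$\frac{\mathbb E\operatorname{dist}(P,\mathcal M)^2}{\mathbb E\|P-U\|^2}=1-\frac{\operatorname{edim}(\mathcal M)}{\dim\Delta_{m,n}} .$$

**Example 5.** Partition the inputs into classes, and for each class partition the outputs into blocks. A *cell* is the product of a class and one of its blocks. The kernels that are constant on every cell form a *partition model*. Averaging over cells is an orthogonal projection that maps kernels to kernels. The covariance of $P$ is $1/(N_2(N_2\alpha+1))$ times the projection onto the matrices with zero row sums. Therefore the effective dimension of a partition model equals its dimension.

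All asymptotic statements refer to $w\to\infty$, with $w\le m,n=O(w)$ and $|\log\alpha|=O(w)$.

## 3 Geometry and combinatorics of kernel products

### 3.1 Submodels from triangular factorizations

A kernel in $\mathcal N_w$ *lifts* to $\mathcal N_{m,w,n}$: the first layer keeps the first $w$ input bits, and the last layer appends $n-w$ uniform bits. It is thus enough to construct submodels of $\mathcal N_w$.

A *sharing step* from $x$ to $y$ sends the state $x$ to $y$ with a chosen probability, leaves it at $x$ otherwise, and fixes all other states. Two states are *antipodal* if they differ in every bit.

**Lemma 6.** *Every sharing step between states that are not antipodal is a product of at most $2w$ kernels from $\overline{\mathcal K_{w,w}}$.*

**Proposition 7.** *Let $2\le b\le M/2$. Suppose that $Q\in\Delta_{w,w}$ can be written as $Q=\sum_{z=2}^Mu_zv_z^\top$, where*

- *all $u_z,v_z\in\mathbb R^M$ are nonnegative and constant on $[b]$;*
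- *for $z>b$, both $u_z$ and $v_z$ vanish on $[z-1]$.*

*Then $Q\in\mathcal N_w$, and $O(w4^w)$ layers suffice to approximate it arbitrarily well.*

**Corollary 8.** *The model $\mathcal N_w$ contains a partition model whose dimension and number of singleton cells are both at least $\frac12M^2-O(M^{3/2})$.*

The singleton cells lie below the diagonal. Very close to $U$, both sides of the diagonal can be used.

**Proposition 9.** *For every $\eta>0$ there is $c>0$ such that the following holds for large $w$. If $H\in\mathbb R^{M\times M}$ has zero row sums and $\|H\|_{\rm op}\le c/(wM)$, then*
$$\operatorname{dist}(U+H,\mathcal N_w)\le\eta\sqrt M\,\|H\|_{\rm op}.$$

### 3.2 Constraints that hold at every depth

Fix a tame family $\mathcal G$ and outer layers $K_{\rm in}\in\mathcal K_{m,w}$, $K_{\rm out}\in\mathcal K_{w,n}$. Let $\mathcal U\subseteq\mathbb R^{N_1}$ be the column span of $K_{\rm in}$. Let $\mathcal V\subseteq\mathbb R^{N_2}$ be the span of the rows of $K_{\rm out}$ and the all-ones vector $\mathbf 1$. Both spaces contain $\mathbf 1$ and have dimension at most $M+1$. For $R>0$ put
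$$\mathcal Q_R=\Big\{Q\in\bigcup_{l\ge1}K_{\rm in}\,\mathcal G^{l-1}K_{\rm out}:\ \|Q-U\|\le R\Big\},\qquad T=\min\{N_1,\ (M+1)(\|U\|+R)\}.$$

Each hidden layer factorizes $Q$ as $AB^\top$, with inner dimension $M$. The large singular values of $A$ count the input directions that the layer still remembers. Those of $B$ count the output directions that it already controls. The two counts add up to at most about $M$. The component of $Q$ between a forgotten input direction and an uncontrolled output direction is essentially fixed by a short description of that layer. The next theorem makes this precise, for any prescribed split of $M$.

**Theorem 10.** *Let $0\le k\le M$ and $0<\delta<1$. There is a list of at most*
$$\exp\Big(O(w^3M)\Big(1+\frac{T}{\delta^3R\sqrt M}\Big)\Big)$$
*triples $(Q^*,\mathcal A,\mathcal B)$, where $Q^*\in\mathcal Q_R$ and $\mathcal A\subseteq\mathcal U$, $\mathcal B\subseteq\mathcal V$ are subspaces with*
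$$\dim\mathcal A\le k,\qquad\dim\mathcal B\le M-k+\delta M+1,$$
*such that every $Q\in\mathcal Q_R$ satisfies*
$$Q-Q^*-D_1-D_2\ \in\ \mathcal A\otimes\mathcal V+\mathcal U\otimes\mathcal B$$
*for some triple in the list and some matrices with $\|D_1\|\le2\delta R$ and $\|D_2\|_*\le2\delta^3R\sqrt M$.*

Each value of $k$ constrains a rectangle of about $(M-k)\times k$ coordinates. As $k$ varies, these rectangles fill a triangle of area $\frac12M^2$.

## 4 Expressive power and approximation errors at unlimited depth

Our main result identifies the effective dimension.

**Theorem 11.** *Fix $\epsilon>0$. Let $\mathcal N=\mathcal N_{m,w,n}(\mathcal G)$ for any tame $\mathcal G$, for example $\mathcal N=\mathcal N_{m,w,n}$.*

1. *If $\alpha\ge1$ and $m+n+\log\alpha\le(3-\epsilon)w$, then*
$$\operatorname{edim}(\mathcal N)=\big(\tfrac12+o(1)\big)4^w .$$
*The same holds if $m=n=w$ and $2^{-(1-\epsilon)w}\le\alpha\le1$.*
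2. *If $\alpha\ge1$ and $m+n+\log\alpha\ge(3+\epsilon)w$, then*
$$\operatorname{edim}(\mathcal N)=(1+o(1))\,4^w .$$

For uniformly random targets, the transition takes place at width $(m+n)/3$. For networks of constant width we obtain the maximal error, as well as the expected error at all but two critical scales of $\alpha$.

**Corollary 12.** *Let $m=n=w$ and $\mathcal N=\mathcal N_w(\mathcal G)$ with $\mathcal G$ tame.*

- *The maximal relative error satisfies*
$$\sup_{P\ne U}\frac{\operatorname{dist}(P,\mathcal N)^2}{\|P-U\|^2}\longrightarrow\frac12 .$$
- *If $\alpha=2^{\gamma w}$ with $\gamma$ fixed, then*
$$\frac{\mathbb E\operatorname{dist}(P,\mathcal N)^2}{\mathbb E\|P-U\|^2}\longrightarrow\begin{cases}\frac12,&|\gamma|<1,\\[2pt]0,&|\gamma|>1.\end{cases}$$

A positive error also remains under logarithmic loss. Define
$$D(P\|Q)=\frac1{N_1}\sum_{x,y}P(x,y)\log\frac{P(x,y)}{Q(x,y)},\qquad D(P\|\mathcal M)=\inf_{Q\in\mathcal M}D(P\|Q).$$

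**Theorem 13.**

- *For $w\ge2$, every $P\in\Delta_{m,n}$ satisfies*
$$D(P\|\mathcal N_{m,w,n})\le(m-w)+(n-w)+1+2^{2-w}.$$
- *For every tame $\mathcal G$,*
$$\log\tfrac43-o(1)\ \le\ \sup_{P\in\Delta_{w,w}}D(P\|\mathcal N_w(\mathcal G))\ \le\ 1+o(1).$$

## 5 Discussion

A sufficiently deep network of constant width can approximate any one distribution. When it must produce a different distribution for each input, it reaches half of the available degrees of freedom. Sigmoid layers attain this fraction at depth $O(w4^w)$. Neither greater depth nor arbitrary activation functions improve it.

The second item of Theorem 11 shows that the factor $\frac12$ depends on scale. The same networks fit almost all of a small random perturbation of the uniform kernel. At larger scales, nonnegativity of the factors confines the products to neighborhoods of relatively few subspaces of half the dimension.

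We have not determined the limiting Kullback-Leibler constant, and the two bounds in Theorem 13 differ. The squared-error argument does not transfer, because a kernel can place a constant fraction of its mass on $O(M)$ entries at bounded logarithmic cost. We also leave open the behavior in the critical window $m+n+\log\alpha=(3+o(1))w$.

## Appendix: Proofs

Besides the usual Chernoff and Hoeffding bounds, we use the following facts.

**(F1)** Every point in the convex hull of a set of unit vectors is within $r^{-1/2}$ of an average of $r$ of them, repetitions allowed. This is Maurey's lemma [11]; see [1] for related sampling arguments for deep networks.

**(F2)** If $G$ has independent entries in $[-L,L]$ and $f$ is convex and $1$-Lipschitz, then $\Pr[f(G)>\mathbb Ef(G)+t]\le e^{-t^2/(8L^2)}$ [2, Theorem 6.10].

**(F3)** Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|_{\rm op}\le L$. Suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have operator norm at most $v$. Then [12, Theorem 1.6]
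$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|_{\rm op}\ge t\Big]\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).$$

**(F4)** An $M\times M$ matrix with independent centered entries and uniformly bounded fourth moments has expected operator norm $O(\sqrt M)$ [4].

**(F5)** A Gamma variable $\Gamma$ of shape $\alpha$ and scale $1$ satisfies $\Pr[|\Gamma-\alpha|>\sqrt{2\alpha t}+t]\le2e^{-t}$ [2, Section 2.4].

**(F6)** The points of $\mathbb R^d$ have at most $(2h+1)^d$ different sign vectors with respect to $h$ affine functions.

### Submodels from triangular factorizations

*Proof of Lemma 6.* Flipping and permuting bits preserves $\mathcal K_{w,w}$. For neighboring states we may therefore take $x=0$ and $y=e_i$. As in [5], give unit $i$ the input $\beta+c(wh_i-\sum_{j\ne i}h_j)$, and give each unit $j\neq i$ the input $c(2h_j-1)$. Letting $c\to\infty$ yields the sharing step with probability $1/(1+e^{-\beta})$. Probabilities $0$ and $1$ are limits of these.

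For distant states we use invertible threshold maps, a class studied in [14]. Write states as vectors in $\{\pm1\}^w$. Let $c_i$ have its first $i$ entries positive and the others negative. Consider the layer whose $i$th output is the sign of
$$(w-2)h_i+\sum_{j<i}h_j-\sum_{j>i}h_j .$$
This number is odd. Its sign differs from $h_i$ exactly when $h=\pm c_{i-1}$. The layer therefore rotates the cycle $c_0,\dots,c_{w-1},-c_0,\dots,-c_{w-1}$ by one step and fixes all other states. By symmetry, we can rotate any cycle formed by a shortest path between antipodes and its negative, in either direction.

Suppose that $x$ and $y$ have Hamming distance between $2$ and $w-1$. Take a shortest path from $y$ to $-y$ that first flips a bit where $x$ and $y$ differ, and then a bit where they agree. The path contains neither $x$ nor $-x$. Its rotation thus fixes $x$ and moves $y$ one step closer to $x$. After at most $w-2$ rotations the two states are neighbors. Perform the sharing step there, and undo the rotations. $\square$

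*Proof of Proposition 7.* Discard the terms with $v_z=0$ and rescale so that each remaining $v_z$ sums to one. Then $\sum_zu_z(x)=1$ for all $x$. The following operations are sequences of sharing steps.

1. Move all states of $[b]$ to $b$.
2. For $x=b,\dots,M$ in increasing order, distribute the content of $x$ over $z\in\{2,\dots,x\}$ with probabilities $u_z(x)$.
3. For $z=M,\dots,2$ in decreasing order, distribute the content of $z$ over $y\ge\max\{z,b\}$ according to $v_z$. Give the total weight of $[b]$ to the state $b$.
4. Spread the content of $b$ uniformly over $[b]$.

Within each of stages 2 and 3, mass moves only to states that are not processed later in that stage. Hence the composition is $Q$.

Stages 1 and 4 involve no antipodal pairs, since $b\le M/2$. During stages 2 and 3 the state $1$ is empty. An antipodal step can then be routed through state $1$, which is antipodal to neither endpoint. There are $O(M^2)$ steps, and Lemma 6 applies to each. $\square$

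*Proof of Corollary 8.* Let $b=2^{\lceil w/2\rceil+1}$ and $J=M/b$, with $w$ large. Split $[M]$ into consecutive intervals $I_1,\dots,I_J$ of length $b$. The input classes are $I_1$ and the singletons outside it. For a class contained in $I_j$, the output blocks are the singletons in $I_2\cup\dots\cup I_{j-1}$ and the remaining intervals. There are $b^2\binom{J-1}2=\frac12M^2-O(M^{3/2})$ singleton cells. Every class also has the block $I_1$, so the dimension is at least this number.

Let $Q$ belong to the model. For $z\in I_i$ with $i\ge2$, take $v_z=e_z$, and let $u_z$ be the restriction of $Q(\cdot,z)$ to $I_{i+1}\cup\dots\cup I_J$. What remains of $Q$ is a sum of $J$ nonnegative terms $u\mathbf 1_{I_i}^\top$, with $u$ constant on $I_1$. Give them the indices $2,\dots,J+1\le b$, and apply Proposition 7. $\square$

*Proof of Proposition 9.* Put $h=\|H\|_{\rm op}$, which we may assume positive. Fix a power of two $J\ge4$ with $\sqrt{8/J}+1/J\le\eta$. Split $[M]$ into consecutive intervals $I_1,\dots,I_J$ of length $b=M/J$. The constants below depend only on $J$.

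Set the first $2b$ rows and columns of $H$ to zero. This changes $H$ by at most $2\sqrt{2b}\,h$ in Frobenius norm. Apply block Gaussian elimination to the remaining blocks. Before using a pivot block, raise all its singular values to at least $h/J$. In total this adds a block diagonal matrix of operator norm at most $h/J$. The successive Schur complements have operator norm $O(h)$, and the inverse pivots have operator norm $O(1/h)$. We obtain
$$H'=\sum_{j=3}^JL_jR_j^\top,\qquad\|H-H'\|\le\eta\sqrt M\,h,$$
where $L_j,R_j\in\mathbb R^{M\times b}$ have operator norm $O(\sqrt h)$ and vanish on the rows in $I_1\cup\dots\cup I_{j-1}$.

Multiply $L_j$ and $R_j$ on the right by the same random diagonal sign matrix, and then by the orthogonal Hadamard matrix of size $b$. This leaves $H'$ unchanged. By Hoeffding's inequality and a union bound, some choice of signs makes all entries of these factors at most $\lambda=C\sqrt{hw/M}$ in absolute value.

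The matrix $Q=U+H'-H'U$ has row sums one. Since $HU=0$,
$$\|U+H-Q\|=\|(H-H')(I-U)\|\le\eta\sqrt M\,h .$$
Let $\chi_j$ be the indicator vector of $I_j\cup\dots\cup I_J$. Then
$$Q=\sum_{j=3}^J(L_j+\lambda\chi_j\mathbf 1^\top)(R_j+\lambda\chi_j\mathbf 1^\top)^\top+Q_1+Q_2,$$
where
$$Q_1=\tfrac12U-\sum_j\chi_j(\lambda R_j\mathbf 1+b\lambda^2\chi_j)^\top,\qquad Q_2=\tfrac12U-H'U-\lambda\sum_j(L_j\mathbf 1)\chi_j^\top .$$
In each of $Q_1,Q_2$ the subtracted entries are at most $2M\lambda^2$ in absolute value. Both matrices are therefore nonnegative if $h\le1/(4C^2wM)$.

The rows of $Q_1$ agree within each interval, and so do the columns of $Q_2$. Hence $Q_1+Q_2$ is a sum of $2J$ nonnegative rank-one terms, whose factors are constant on $I_1$. Give them the indices $2,\dots,2J+1\le b$. The $j$th summand in the expression for $Q$ consists of $b$ nonnegative rank-one terms, to which we give the indices in $I_{j-1}$. Proposition 7 shows that $Q\in\mathcal N_w$. $\square$

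### Constraints that hold at every depth

**Lemma 14.** *Let $\mathcal G$ be tame, $T>0$ and $0<\xi\le1$. Consider the matrices $\rho=\operatorname{diag}(f)K\operatorname{diag}(g)$ with $K\in\mathcal G\cup\{I\}$, positive $f,g$, and $\|\rho\|_1\le T$. They can be divided into $\exp(O(w^2M\log(M/\xi)))$ sets of $\ell_1$-diameter at most $\xi T$.*

*Proof.* Group the matrices by the integers $\lfloor M^2\rho(z,z')/(\xi T)\rfloor$. For $K=I$ the count is immediate. For $K\in\mathcal G$, the entrywise logarithm of $\rho$ lies in a fixed space of dimension at most $(w^2+2)M$. Its position relative to at most $M^4/\xi$ hyperplanes determines the integers. Apply (F6). $\square$

*Proof of Theorem 10.*

*Normalizing the factors.* Put $\omega(x)=\|\Pi_{\mathcal U}e_x\|$ and $\omega'(y)=\|\Pi_{\mathcal V}e_y\|$. These numbers lie in $(0,1]$, and $\|\omega\|^2,\|\omega'\|^2\le M+1$. Thus $\omega^\top Q\omega'\le T$ for every $Q\in\mathcal Q_R$.

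A nonnegative $a\in\mathcal U$ with $\langle a,\omega\rangle=1$ satisfies
$$a=\sum_xa(x)\omega(x)\,\frac{\Pi_{\mathcal U}e_x}{\omega(x)} .$$
It therefore lies in the convex hull of $N_1$ fixed unit vectors. The analogous statement holds in $\mathcal V$. Define $\theta,\eta>0$ by
$$\theta^2=\frac R{\sqrt{\delta M}},\qquad\eta^2=\min\Big\{1,\frac{\delta^3R\sqrt M}T\Big\}.$$
By (F1), each of the two convex hulls can be divided into $\exp(O(w\eta^{-2}))$ sets of diameter at most $\eta$.

For each $Q\in\mathcal Q_R$ choose a factorization $K_0\cdots K_l$, with $K_0=K_{\rm in}$, $K_l=K_{\rm out}$, and the other factors in $\mathcal G$. Let $1\le t\le l$. Write the $z$th column of $K_0\cdots K_{t-1}$ as $f_t(z)a_{t,z}$, and the $z$th row of $K_t\cdots K_l$ as $g_t(z)b_{t,z}^\top$, where
$$\langle a_{t,z},\omega\rangle=\langle b_{t,z},\omega'\rangle=1 .$$
The weights $\pi_t=f_tg_t$ sum to $\omega^\top Q\omega'\le T$. Let $A_t$ and $B_t$ have the columns $\sqrt{\pi_t(z)}\,a_{t,z}$ and $\sqrt{\pi_t(z)}\,b_{t,z}$. Then $Q=A_tB_t^\top$.

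*Counting large singular values.* Let $p_t$ and $q_t$ be the numbers of singular values of $A_t$ and $B_t$ that are at least $\theta$. The map $B_t^\top$ stretches a $q_t$-dimensional subspace by a factor of at least $\theta$. The map $A_t$ does the same to a $p_t$-dimensional subspace of $\mathbb R^M$. The image of the first subspace meets the second in dimension at least $p_t+q_t-M$. So $Q$ has at least that many singular values of size $\theta^2$ or more.

Since $Q$ is within $R$ of the rank-one matrix $U$, the Eckart–Young theorem gives
$$p_t+q_t\le M+1+R^2/\theta^4=M+1+\delta M. \tag{1}$$

*Selecting a layer.* Choose indices $t,t'$ as follows.

- Case I: if $p_1\le k$, put $t=t'=1$.
- Case II: if $p_s>k$ for all $s$, put $t=t'=l$.
- Case III: otherwise let $t'$ be the first index with $p_{t'}\le k$, and put $t=t'-1$.

In cases I and III we have $p_{t'}\le k$. In cases II and III, inequality (1) gives $q_t\le M-k+\delta M+1$.

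Put $\rho=\operatorname{diag}(f_t)K\operatorname{diag}(g_{t'})$, where $K=K_t$ in case III and $K=I$ otherwise. Then $\|\rho\|_1\le T$, and
$$Q=\sum_{z,z'}\rho(z,z')\,a_{t,z}b_{t',z'}^\top,$$
$$\sum_{z'}\rho(z,z')b_{t',z'}=\pi_t(z)b_{t,z},\qquad\sum_z\rho(z,z')a_{t,z}=\pi_{t'}(z')a_{t',z'}. \tag{2}$$

The *type* of $Q$ records three things: the case, the set containing $\rho$ in Lemma 14 with $\xi=\eta^2$, and the sets containing the $2M$ vectors $a_{t,z},b_{t',z'}$. It does not record $l$, $t$ or $t'$. There are $\exp(O(w^3M\eta^{-2}))$ types, which is within the stated bound. Choose one representative $Q^*$ for each type that occurs.

*Comparing with the representative.* Let $Q$ have the same type as $Q^*$. Stars denote the objects belonging to $Q^*$, at its own selected indices. Put $x_z=a_{t,z}-a^*_{t,z}$ and $y_{z'}=b_{t',z'}-b^*_{t',z'}$. These vectors have norm at most $\eta$. Expanding, and applying (2) to $Q^*$, gives
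$$Q-Q^*=XB_t^{*\top}+A^*_{t'}Y^\top+D_2 .$$
Here $X$ and $Y$ have the columns $\sqrt{\pi^*_t(z)}\,x_z$ and $\sqrt{\pi^*_{t'}(z')}\,y_{z'}$, and
$$D_2=\sum_{z,z'}(\rho-\rho^*)(z,z')\,a_{t,z}b_{t',z'}^\top+\sum_{z,z'}\rho^*(z,z')\,x_zy_{z'}^\top .$$
We have $\|X\|,\|Y\|\le\eta\sqrt T$ and $\|D_2\|_*\le2\eta^2T\le2\delta^3R\sqrt M$. Because the outer layers are fixed, $X=0$ in case I and $Y=0$ in case II.

Let $\mathcal A$ be spanned by the left singular vectors of $A^*_{t'}$ with singular value at least $\theta$, except that $\mathcal A=\{0\}$ in case II. Define $\mathcal B$ in the same way from $B_t^*$, except that $\mathcal B=\{0\}$ in case I. Both spaces satisfy the dimension bounds. Finally, set
$$D_1=XB_t^{*\top}(I-\Pi_{\mathcal B})+(I-\Pi_{\mathcal A})A^*_{t'}Y^\top .$$
Then $\|D_1\|\le2\theta\eta\sqrt T\le2\delta R$, and $Q-Q^*-D_1-D_2\in\mathcal U\otimes\mathcal B+\mathcal A\otimes\mathcal V$. $\square$

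### Approximation errors at unlimited depth

*Proof of Theorem 11.*

*Reduction to independent bounded entries.* Put $s=1/(N_2\sqrt\alpha)$ and
$$\Psi(G)=\sup_{Q\in\mathcal N}\big[\,2s\langle G,Q-U\rangle-\|Q-U\|^2\,\big].$$
Then $\Psi((P-U)/s)=\|P-U\|^2-\operatorname{dist}(P,\mathcal N)^2$. In all cases of the theorem $N_2\alpha\to\infty$, so the covariance in Example 5 gives
$$\operatorname{edim}(\mathcal N)=(1+o(1))\,s^{-2}\,\mathbb E\Psi\big((P-U)/s\big).$$

Generate $P$ by normalizing the rows of a matrix $\Gamma$ of independent Gamma variables of shape $\alpha$. The row sums are independent of $P$. Hence the matrix $G^0$ with entries $(\Gamma_{xy}-\alpha)/\sqrt\alpha$ satisfies
$$\mathbb E[G^0\mid P]=(P-U)/s. \tag{3}$$
Since $\Psi$ is convex, $\mathbb E\Psi((P-U)/s)\le\mathbb E\Psi(G^0)$.

Let $\kappa=3w^2\max\{1,\alpha^{-1/2}\}$. Obtain $G$ from $G^0$ by setting entries of absolute value above $\kappa$ to zero and then subtracting their mean. The entries of $G$ are independent and centered, have variance at most one, and lie in $[-2\kappa,2\kappa]$. By (F5) and $\mathbb E(G^0_{xy})^4=3+6/\alpha$, we have $\mathbb E\|G^0-G\|=2^{-\Omega(w^2)}$. The function $\Psi$ is $2s\sqrt{N_1}$-Lipschitz, so we may replace $G^0$ by $G$.

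We always have $\Psi(G)\le s^2\|G\|^2\le s^22^{O(w)}$. Events of probability $2^{-\Omega(w^2)}$ can therefore be ignored.

*Discretizing the outer layers.* Round all activation probabilities of the two outer layers down to multiples of $2^{-w^2}$. The result is determined by the position of their $O(w^2)$ parameters relative to $2^{O(w^2)}$ hyperplanes. By (F6), we may restrict $(K_{\rm in},K_{\rm out})$ to a fixed set of $\exp(O(w^4))$ pairs. This changes $\Psi(G)$ by $2^{-\Omega(w^2)}$.

Put $\delta=2^{-\sqrt w}$. By (F2), a fixed convex $1$-Lipschitz function of $G$ exceeds its mean by more than $\delta M$ with probability at most
$$\exp\big(-M^{2-o(1)}\min\{1,\alpha\}\big). \tag{4}$$
Also $\mathbb E\|\Pi_{\mathcal S}G\|\le\sqrt{\dim\mathcal S}$ for every subspace $\mathcal S$. We may thus assume that, for all pairs of outer layers,
$$\|\Pi_{\mathcal U}G\,\Pi_{\mathcal V}\|\le M+1+\delta M. \tag{5}$$
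Since $Q-U\in\mathcal U\otimes\mathcal V$, it follows that $\operatorname{edim}(\mathcal N)\le(1+o(1))M^2$. This is the upper bound in item 2. It also follows that kernels with $\|Q-U\|>R:=3sM$ contribute negatively to $\Psi$. We may therefore restrict to $\mathcal Q_R$.

In orthonormal bases of $\mathcal U$ and $\mathcal V$, the matrix $\Pi_{\mathcal U}G\,\Pi_{\mathcal V}$ is a sum as in (F3), with $v=M+1$ and $L=2\kappa\le\sqrt M$. Thus, outside an event of probability $\exp(O(w^4)-\Omega(1/\delta))$, all pairs satisfy
$$\|\Pi_{\mathcal U}G\,\Pi_{\mathcal V}\|_{\rm op}\le\sqrt M/\delta. \tag{6}$$

*The upper bound in item 1.* Apply Theorem 10 with $k=jM/w$ for $j=1,\dots,w$. Call a pair of outer layers, together with one triple $(Q_j^*,\mathcal A_j,\mathcal B_j)$ from each of its $w$ lists, a *record*.

We first count the records. If $\alpha\ge1$, then $\|U\|=\sqrt{N_1/N_2}$ gives
$$T/R=O\big(\sqrt{\alpha N_1N_2}\big)=O\big(M^{3/2-\epsilon/2}\big).$$
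If $m=n=w$ and $\alpha\le1$, then $T\le M$ gives $T/R\le M\sqrt\alpha$, while $M\alpha\ge M^\epsilon$. In both cases the number of records is at most
$$\exp\big(M^{2-\epsilon/2+o(1)}\min\{1,\alpha\}\big). \tag{7}$$

Fix a record. Define successively, for $j=w,\dots,1$,
$$E_j=\mathcal U\cap(\mathcal A_j+E_{j+1}+\dots+E_w)^\perp,\qquad F_j=\mathcal V\cap\mathcal B_j^\perp .$$
Let $E_0$ be the orthogonal complement of $E_1\oplus\dots\oplus E_w$ in $\mathcal U$. For $j\ge1$, the space $E_j$ is the intersection of $E_0\oplus\dots\oplus E_j$ with $\mathcal A_j^\perp$. Consequently
$$\sum_{i<j}\dim E_i\le\dim\mathcal A_j\le jM/w .$$

The spaces $E_j\otimes F_j$, $1\le j\le w$, are mutually orthogonal. Let $\Pi_j$ project onto the $j$th one, and let $\mathcal W$ be the orthogonal complement of their sum in $\mathcal U\otimes\mathcal V$. Then
$$\begin{aligned}\dim\mathcal W&\le\sum_{i=0}^w\dim E_i\,\Big(\frac{(w-i)M}w+\delta M+1\Big)\\&=\frac Mw\sum_{j=1}^w\sum_{i<j}\dim E_i+o(M^2)\ \le\ \big(\tfrac12+o(1)\big)M^2 .\end{aligned}$$

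Comparing (4) and (7), we may assume that all records and all $j$ satisfy
$$\|\Pi_{\mathcal W}G\|\le\big(2^{-1/2}+o(1)\big)M,\qquad\langle G,\Pi_j(Q_j^*-U)\rangle\le\delta MR .$$

Now take $Q\in\mathcal Q_R$ and the record that Theorem 10 assigns to it. The projection $\Pi_j$ annihilates $\mathcal A_j\otimes\mathcal V+\mathcal U\otimes\mathcal B_j$. Moreover, $\Pi_jG=\Pi_{E_j}G\,\Pi_{F_j}$ inherits the bounds (5) and (6). Therefore
$$\langle G,\Pi_j(Q-U)\rangle\le\delta MR+2M\cdot2\delta R+\frac{\sqrt M}\delta\cdot2\delta^3R\sqrt M\le7\delta MR .$$
Summing over $j$, and using $w\delta\to0$, we obtain
$$\langle G,Q-U\rangle\le\big(2^{-1/2}+o(1)\big)M\,\|Q-U\|+o(MR).$$
Maximizing over $\|Q-U\|$ gives $\Psi(G)\le(\frac12+o(1))s^2M^2$, as required.

*The lower bound in item 1.* The lift of the model in Corollary 8 is a partition model of the same dimension. Apply Example 5.

*The lower bound in item 2.* Group the inputs by their first $w$ bits, and let $V_1\in\mathbb R^{N_1\times M}$ have the normalized indicator vectors of the groups as columns. Define $V_2$ in the same way for the outputs. The lift of $\bar Q\in\mathcal N_w$ is $\sqrt{N_1/N_2}\,V_1\bar QV_2^\top$. The matrix $H=\sqrt{N_2/N_1}\,V_1^\top(P-U)V_2$ has zero row sums, and orthogonality gives
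$$\|P-U\|^2-\operatorname{dist}(P,\mathcal N)^2\ge\frac{N_1}{N_2}\big(\|H\|^2-\operatorname{dist}(U+H,\mathcal N_w)^2\big). \tag{8}$$

Put $h=\sqrt{M/(\alpha N_1N_2)}\le M^{-1-\epsilon/2}$. The covariance of $P$ gives $\mathbb E\|H\|^2=(1+o(1))Mh^2$. The entries of $V_1^\top G^0V_2$ are independent standardized Gamma variables with fourth moment at most $9$. By (3), Jensen's inequality and (F4),
$$\mathbb E\|H\|_{\rm op}=O(h),\qquad\mathbb E\|H\|^4=O(M^2h^4).$$

The first estimate and Proposition 9 show that $\operatorname{dist}(U+H,\mathcal N_w)^2/(Mh^2)\to0$ in probability. This ratio is at most $\|H\|^2/(Mh^2)$, so the second estimate makes it uniformly integrable. The right side of (8) therefore has expectation $(1-o(1))(N_1/N_2)Mh^2=(1-o(1))s^2M^2$. $\square$

*Proof of Corollary 12.* For $|\gamma|<1$ and for $\gamma>1$, the expected error follows from Theorem 11. The case $\gamma=0$ also gives the lower bound on the maximal error.

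For the upper bound, fix $P$. Transform the model of Corollary 8 by flipping a uniformly random set of input bits and an independent uniformly random set of output bits. The result is again a partition model in $\mathcal N_w$. Each entry is a singleton cell with probability $\frac12-O(M^{-1/2})$. The squared norm of the projection of $P-U$ is at least the sum of its squared singleton entries. Some choice of flips therefore leaves a squared error of at most $(\frac12+O(M^{-1/2}))\|P-U\|^2$.

Let $\gamma<-1$. Each row has expected squared norm $(\alpha+1)/(M\alpha+1)\to1$. Thus $\mathbb E\|P-U\|^2\sim M$, and the deterministic kernel $F$ that selects a largest entry in each row has $\mathbb E\|P-F\|^2=o(M)$. It suffices to realize $F$ on all but two inputs.

Move the states $1$ and $2$ to $3$. From now on at least two states are empty, so every antipodal move can be routed through an empty third state. Merge the states $x\ge3$ that have the same image under $F$. Then move the resulting classes to their images one at a time, first displacing any other occupant to an empty state. Lemma 6 realizes all these moves. $\square$

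*Proof of Theorem 13.*

*The upper bound.* Let $X$ be uniform and $Y\sim P(X,\cdot)$. Let $X',Y'\in\{2,\dots,M\}$ be their first $w$ bits, with state $1$ merged into state $2$. After flipping suitable output bits we may assume $\Pr[Y'=2]\le2/M$.

Put $Z=\min\{X',Y'\}$. Let $Q$ be the kernel that computes $X'$, samples $Z$ from its law given $X'$, samples $Y'$ from its law given $Z$, and returns a uniform output consistent with $Y'$. Proposition 7 with $b=2$ shows that $Q\in\mathcal N_{m,w,n}$.

Bound $Q(X,Y)$ from below by the contribution of the single intermediate state $Z$. Writing $\mathrm H$ for entropy, we get
$$D(P\|Q)\le\mathrm H(Z|X')+\mathrm H(Y'|Z)+(n-w+2/M)-\mathrm H(Y|X).$$
Furthermore,
$$\begin{aligned}\mathrm H(Y|X)&\ge\mathrm H(Y'|X')-\mathrm H(X|X')\\&=\mathrm H(Z|X')+\mathrm H(Y'|Z,X')-(m-w+2/M).\end{aligned}$$
Hence $D(P\|Q)\le m+n-2w+4/M+\mathrm I(X';Y'|Z)$. Given $Z$ and the indicator of $X'\le Y'$, one of $X',Y'$ is constant. The conditional mutual information is therefore at most one bit.

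*The target for the lower bound.* Put $\tau=M^{-1/8}$ and $\tau'=M^{-1/16}$. Consider the matrices
$$\sum_{z,z'}\rho(z,z')\,u_zv_{z'}^\top, \tag{9}$$
where $\rho$ is as in Lemma 14 with $T=1$, and $u_z,v_{z'}$ are subprobability vectors with at most $1/\tau$ nonzero entries. Lemma 14 and rounding give a set $\mathcal H$ of $\exp(M^{9/8+o(1)})$ such matrices that approximates all of them within $O(1/M)$ in $\ell_1$.

Include each pair of $[M]^2$ in a set $S$ independently with probability $M^{-1/2}$. With probability tending to one, the following hold.

- **(a)** Every row of $S$ has $(1+o(1))\sqrt M$ elements. Any two rows, and any two columns, have at most $w$ elements in common.
- **(b)** For all $a,b\in[0,1]^M$, we have $\big|\sum_Sa_xb_y-M^{-1/2}\sum_xa_x\sum_yb_y\big|\le M^{4/3}$.
- **(c)** For each $H\in\mathcal H$, the entries of $H$ that lie in $S$ and are at most $M^{-5/4}$ sum to at most $M^{-1/16}$.

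For (a), use a Chernoff bound and the estimate $1/w!$ for each pair of rows or columns. For (b), bilinearity reduces the claim to $4^M$ pairs of binary vectors, each failing with probability $\exp(-\Omega(M^{7/6}))$. For (c), the mean is at most $M^{-1/2}$, and each $H$ fails with probability $\exp(-\Omega(M^{19/16}))$.

Fix such a set $S$, and let $P(x,\cdot)$ be uniform on its $x$th row $S_x$. If $u,v$ are subprobability vectors with entries at most $\tau'$, then Cauchy–Schwarz and (a) give
$$\Big(\sum_Su(x)v(y)\Big)^2\le\sum_{x,x'}u(x)u(x')\,v(S_x\cap S_{x'})\le(w+1)\tau'. \tag{10}$$

Write $\mathsf P=P/M$ and $\mathsf Q=Q/M$. We will show, uniformly for $Q\in\mathcal N_w(\mathcal G)$, that
$$\sum_{x,y}\sqrt{\mathsf P(x,y)\mathsf Q(x,y)}\le\sqrt{3/4}+o(1). \tag{11}$$
This suffices, because $D(P\|Q)\ge-2\log\sum\sqrt{\mathsf P\mathsf Q}$ by Jensen's inequality. By continuity we may take $Q$ to be a finite product of kernels from $\mathcal G$.

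*Selecting a layer.* Let $X=Z_0,Z_1,\dots,Z_L=Y$ be the associated Markov chain, with $X$ uniform. Let $r_t$ be the sum of all entries of size at least $\tau$ in the kernel from $Z_t$ to $Y$. Then $r_L=M$.

If $r_0>M/2$, then $\mathsf Q$ gives mass more than $\frac12$ to a set of at most $M/\tau$ entries. This set has $\mathsf P$-mass $o(1)$, so (11) holds by Cauchy–Schwarz. Otherwise choose $t$ with $r_t\le M/2<r_{t+1}$, and put $Z=Z_t$, $Z'=Z_{t+1}$.

Let $\mu_z,\nu_z$ be the laws of $X,Y$ given $Z=z$, and let $\mu'_z,\nu'_z$ be their laws given $Z'=z$. Define
$$A_z=\{\mu_z\ge\tau\},\quad B_z=\{\nu_z\ge\tau\},\quad A'_z=\{\mu'_z\ge\tau'\},\quad B'_z=\{\nu'_z\ge\tau\},$$
and, with empty maxima equal to zero,
$$a_x=\max_{z:\,x\in A'_z}\frac{\mu'_z(x)\,(1-\nu'_z(B'_z))}{\mu'_z(A'_z)},\qquad b_y=\max_{z:\,y\in B_z}\nu_z(y).$$
These numbers lie in $[0,1]$. They satisfy $\sum a_x\le M-r_{t+1}\le M/2$ and $\sum b_y\le r_t\le M/2$. The function $\phi(x,y)=1-(1-a_x)(1-b_y)$ is at least $\max\{a_x,b_y\}$, and (a) and (b) give
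$$\sum\mathsf P\phi\le\tfrac34+o(1). \tag{12}$$

*Removing exceptional entries.* The joint law of $(X,Y)$, restricted to the event $\{X\in A_Z,\ Y\in B'_{Z'}\}$, has the form (9). Let $H\in\mathcal H$ approximate it. Obtain $S'$ from $S$ by deleting:

- all pairs in some $A_z\times B_z$ or $A'_z\times B'_z$;
- both of $(x,y),(x,y')\in S$, whenever $y\ne y'$ lie in a common $B_z$;
- both of $(x,y),(x',y)\in S$, whenever $x\ne x'$ lie in a common $A'_z$;
- all pairs where $H>M^{-5/4}$.

By (a), only $O(wM^{5/4})$ pairs are deleted. Hence $\mathsf P(S')=1-o(1)$.

*Splitting the remaining mass.* Let $\mathsf Q_1,\mathsf Q_2,\mathsf Q_3$ be the joint law of $(X,Y)$ restricted, respectively, to $\{Y\in B_Z\}$, to $\{X\in A'_{Z'}\}$, and to the complement of their union. Then $\mathsf Q\le\mathsf Q_1+\mathsf Q_2+\mathsf Q_3$.

Given $z$ and $x$, at most one $y\in B_z$ has $(x,y)\in S'$, and none does if $x\in A_z$. Likewise, given $z$ and $y$, at most one $x\in A'_z$ has $(x,y)\in S'$, and none does if $y\in B'_z$. The variables $X,Y$ are conditionally independent given $Z$, and also given $Z'$. With the convention $0/0=0$, the definitions of $a$ and $b$ therefore give
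$$\sum_{S'}\frac{\mathsf Q_1(x,y)}{b_y}\le\Pr[X\notin A_Z],\qquad\sum_{S'}\frac{\mathsf Q_2(x,y)}{a_x}\le\Pr[X\in A'_{Z'}].$$
Given $(Z,Z')$, the law of $X$ is $\mu_Z$. Since $|A'_{Z'}|\le1/\tau'$, the two events on the right intersect with probability at most $\tau/\tau'$. Thus
$$\sum_{S'}(\mathsf Q_1+\mathsf Q_2)/\phi\le1+o(1). \tag{13}$$

The event defining $\mathsf Q_3$ is covered by the three events
$$\{X\notin A_Z,\ Y\notin B_Z\},\qquad\{X\notin A'_{Z'},\ Y\notin B'_{Z'}\},\qquad\{X\in A_Z,\ Y\in B'_{Z'}\}.$$
The first two put mass $o(1)$ on $S'$ by (10), and the third does so by (c). Hence $\mathsf Q_3(S')=o(1)$. By Cauchy–Schwarz,
$$\sum\sqrt{\mathsf P\mathsf Q}\le\sqrt{1-\mathsf P(S')}+\sqrt{\mathsf Q_3(S')}+\Big(\sum\mathsf P\phi\Big)^{1/2}\Big(\sum_{S'}\frac{\mathsf Q_1+\mathsf Q_2}\phi\Big)^{1/2}.$$
Together with (12) and (13), this proves (11). $\square$
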